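# Changepoints in Mean Direction under Unknown, History-Dependent Concentration: Sharp Localization Rates on the Torus and the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The concentration of a directional time series is rarely constant. We estimate a changepoint in the mean direction of toroidal or spherical data when every observation has its own unknown concentration and shape, both of which may depend on the past. Biswas, Banerjee and Laha studied consistency for independent data with a fixed shape. We replace consistency by finite-sample bounds and prove matching lower bounds. The error is measured by the information in the observations placed on the wrong side of the change. For sample size $n$ and a small jump $\delta$, put $\ell=1+\log\min(n,1/\delta)$. On the two-dimensional torus and sphere the minimax error has order $\ell^2$, and order $\ell$ for independent data. In higher dimensions the orders are $\ell$ and $1$. One estimator attains these rates over a nonparametric class of unimodal laws, and the lower bounds hold already for Fisher and von Mises data. The upper bounds extend to an unknown number of changepoints.

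## 1 Introduction

Paired wind and wave directions are points on a torus, and geographical positions are points on a sphere. The scatter of such measurements can vary greatly over time, and often responds to recent observations. A change in mean direction must then be located without knowing which observations are precise.

Changepoints in angular data have been studied by Lombard (1986), by Grabovsky and Horváth (2001) and, under constant concentration, by Loizidou, Anastasiou and Ley (2026). Biswas, Banerjee and Laha (2024) treat the torus and the sphere through a CUSUM of a quadratic form in the angles. Their Theorem 1 asserts consistency of the estimated changepoint for independent data with fixed concentration and shape. Its proof concerns the relative error $(\hat k-k^*)/n$ and gives no rate. It also needs the mean of the quadratic form to change. This can fail: the toroidal form is even, so it does not see a centrally symmetric law move from $\xi$ to $-\xi$.

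Sharp results are available when the noise is homogeneous. Ritov (1990), Dümbgen (1991) and Hore and Ramdas (2026) obtain rates for i.i.d. segments. Ben Hariz, Wylie and Zhang (2007) allow dependence, with one marginal law per segment. Verzelen et al. (2023) obtain the optimal error $\sigma^2/\delta^2$ under a common sub-Gaussian bound $\sigma$. Pein, Sieling and Munk (2017) let the variance change together with the mean, and Fryzlewicz (2024) tolerates heterogeneity by using signs.

The closest work on exploiting unknown individual precisions concerns the common mean of independent Gaussians (Chierichetti et al., 2014; Han, Shetty and Shkrob, 2026). In particular, Compton and Valiant (2024) come within logarithmic factors of the known-variance rate for isotropic Gaussians in the plane.

**Our contribution:**

1. We construct an estimator that adapts to unknown concentrations and anisotropic shapes, even when these depend on the past (Theorem 1). For Fisher data with concentrations $\kappa_i\ge1$, the error $L$ that we control is equivalent to $\sum\min(1,\kappa_i\delta^2)$, summed over the misassigned observations.

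2. We determine the minimax order of $L$ (Theorems 1 and 3):

   | | independent data | history-dependent laws |
   |---|---|---|
   | dimension 2 | $\ell$ | $\ell^2$ |
   | dimension $\ge 3$ | $1$ | $\ell$ |

   For independent data, the signal strength that we require also has the smallest possible order.

3. In the setting of Biswas et al., a special case of the estimator has error $O_P(1)$ for every shape (Corollary 1).

4. We recover an unknown number of changepoints with the same accuracy (Theorem 2).

For an example of the gain, take independent Fisher data with $\kappa_i=1$, except that one unidentified observation in every $\lceil1/\delta\rceil$ has $\kappa_i=\delta^{-2}$. Bounds based on a common variance give $|\hat k-k^*|=O_P(\delta^{-2})$. Theorem 1 gives $O_P(\delta^{-1}\log(1/\delta))$.

**Challenges with dependent concentration:** The two logarithms have different origins. One is the cost of not knowing the concentrations in dimension two. The other is caused by feedback. The concentration may stay high until a run of observations happens to imitate the change, and then stay low until the real change occurs. The misleading run is then never contradicted. This second cost remains even if all concentrations are disclosed.

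Section 2 contains the geometry, and Section 3 defines the class of laws. Section 4 describes the estimators. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 Geometry of torus and sphere

### 2.1 Coordinates

Let $d\ge2$, and let $M$ be the sphere $\mathbb S^d\subset\mathbb R^{d+1}$ or the torus $(\mathbb S^1)^d\subset\mathbb R^{2d}$. We use the Euclidean distance $|x-y|$ and write $D$ for the diameter of $M$. A ball of radius $r\le D$ in $M$ has volume $\asymp r^d$. Positive constants $c,C$ depend only on $d$ and on the class parameters $\rho,A$ introduced below.

Fix $\mu\in M$. On the sphere we use the stereographic chart

$$\Gamma(z)=\frac{(1-|z|^2/4)\mu+z}{1+|z|^2/4},\qquad z\in\mu^\perp\cong\mathbb R^d,$$

for which

$$|\Gamma(z)-\Gamma(w)|^2=\frac{|z-w|^2}{(1+|z|^2/4)(1+|w|^2/4)}.\tag{2.1}$$

On the torus, $\Gamma(z)$ is obtained by adding $z\in(-\pi,\pi]^d$ to the angles of $\mu$, and

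$$|\Gamma(z)-\Gamma(w)|=|z-w|\,e^{\chi(z-w)},\qquad \chi(v)=\frac12\log\frac{\sum_j4\sin^2(v_j/2)}{|v|^2}.\tag{2.2}$$

The numerator equals $|v|^2$ plus a smooth function vanishing to fourth order at $0$. Hence, with $\chi(0)=0$, the even function $\chi$ has a Lipschitz gradient on $\{|v|\le2\}$, and $|\nabla\chi(v)|\le C|v|$ there.

In both cases $|z|/2\le|\Gamma(z)-\mu|\le|z|$ for $|z|\le1$, and these points $\Gamma(z)$ cover the ball of radius $1/2$ about $\mu$. The geodesic symmetry $s_\mu:\Gamma(z)\mapsto\Gamma(-z)$ is an isometry of $M$, and $|s_\mu x-s_wx|\le C|\mu-w|$ for all $x,w\in M$.

### 2.2 A bounded contrast

For distinct points $u,v$ of a Euclidean space, put

$$\psi(x;u,v)=\frac{|x-v|^2-|x-u|^2}{|x-v|^2+|x-u|^2}=\tanh\log\frac{|x-v|}{|x-u|}.$$

Weighting by an inverse squared residual goes back to Neyman and Scott (1948). The bounded transform of a ratio is the one used by Baraud and Birgé (2018).

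Since $|\psi|\le2|u-v|/(|x-u|+|x-v|)$, we have

$$|\psi(x;u,v)|\le\min\{1,\,4r/|x-o|\}\quad\text{whenever }|u-o|,|v-o|\le r.\tag{2.3}$$

The next lemma is a quantitative version of an argument of Anderson (1955).

**Lemma 1.** *Let $Z$ be uniform on a convex body $K=-K$ with $B(0,\sigma/A)\subset K\subset B(0,\sigma)$. There is $\varepsilon_1=\varepsilon_1(d,A)\in(0,1/2]$ such that, if $b\ne0$ and $|a|\le\varepsilon_1|b|$, then*

$$E\,\psi(Z;a,b)\ge c\min(1,|b|^2/\sigma^2).$$

*Proof.* First let $a=0$ and $r=|b|$. For $0<s<1$ put $t_s=r(1-s)/(2s)$ and $R_s=\sqrt{t_s(t_s+r)}$. Completing the square shows that $\{\psi>s\}$ and $\{\psi<-s\}$ are balls of radius $R_s$, centred at $-t_sb/r$ and $(t_s+r)b/r$ respectively.

The function $F_s(t)=P(|Z-tb/r|\le R_s)$ is even, so

$$E\,\psi(Z;0,b)=\int_0^1\{F_s(t_s)-F_s(t_s+r)\}\,ds.$$

By the Brunn–Minkowski inequality, $f=F_s^{1/d}$ is concave on its support. Thus $F_s$ is nonincreasing on $[0,\infty)$, and the integrand is nonnegative.

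Suppose $R_s\ge\sigma$, that is, $s\le r/\sqrt{r^2+4\sigma^2}$. Then $F_s(R_s-\sigma)=1$. The ball defining $F_s(R_s)$ lies in a half-space through $0$ and contains a ball of radius $\sigma/(2A)$ lying in $K$. Hence $(2A)^{-d}\le F_s(R_s)\le1/2$, and concavity gives

$$f(R_s)-f(R_s+r/2)\ge\min\{1/(2A),\ (1-2^{-1/d})\,r/(2\sigma)\}.$$

Also $t_s\le R_s\le t_s+r/2$. The integrand is therefore at least $f(R_s)^{d-1}\{f(R_s)-f(R_s+r/2)\}\ge c\min(1,r/\sigma)$. These values of $s$ fill an interval of length at least $c\min(1,r/\sigma)$, which settles the case $a=0$.

For general $a$, put $r=|b-a|\asymp|b|$. Then $|a|\le2\varepsilon_1r$ and $\psi(z;a,b)=\psi(z-a;0,b-a)$. It suffices to show that replacing $Z$ by $Z-a$ changes the mean of $\psi(\cdot\,;0,b-a)$ by at most $C\varepsilon_1\min(1,r^2/\sigma^2)$.

If $\sigma\le2Ar$, this follows from $|\nabla\psi|\le8/r$. Otherwise let $\eta=A|a|/\sigma\le1/2$. By convexity, $K\triangle(K-a)\subset(1+\eta)K\setminus(1-\eta)K$. This shell has volume at most $C\eta|K|$, and $|\psi|\le Cr/\sigma$ on it by (2.3). The required bound follows. ∎

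## 3 Information in one observation

**Definition 1.** A law on the sphere satisfies **(M)** at $\mu$ if $EX=\rho'\mu$ for some $\rho'\ge\rho>0$. A law on the torus satisfies (M) at $\mu$ if each circular component does so at the corresponding component of $\mu$.

Thus $\mu$ is the mean direction. Expanding the squares gives

$$\rho|u-\mu|^2\le E(|X-u|^2-|X-\mu|^2)\le|u-\mu|^2,\qquad u\in M.\tag{3.1}$$

**Definition 2.** A law $P$ satisfies **(U)** at $\mu$ if

$$P=\int U_K\,Q(dK)+\varphi\,d\mathrm{vol},$$

where:

- $Q$ is a measure on convex bodies $K=-K$ with circumradius $\sigma_K\le1$ and inradius at least $\sigma_K/A$;
- $U_K$ is the image under $\Gamma$ of the uniform law on $K$;
- $\varphi\ge0$ is $A$-Lipschitz and $\varphi\circ s_\mu=\varphi$.

Given such a representation, the *information of $P$ at scale $r$* is

$$h(r)=r^2+\int\min(1,r^2/\sigma_K^2)\,Q(dK).$$

Condition (U) describes a symmetric peak of bounded eccentricity on a regular background. The peak may be arbitrarily sharp, and the class is closed under mixing.

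**Lemma 2.** *Let $P$ have density proportional to $e^{-\kappa\Omega}$ with $\kappa\ge1$. Suppose that $\Omega\circ s_\mu=\Omega$, $\Omega(\mu)=0$, $\Omega(x)\ge|x-\mu|^2/B$ and $\|\Omega\|_{C^3}\le B$. Then (U) holds with $A=A(d,B)$, and*

$$h(r)\asymp\min(1,\kappa r^2),\qquad 0<r\le D,$$

*with constants depending only on $d$ and $B$.*

*Proof.* In the chart, the density is $p_0e^{-\kappa\Phi}$ with $p_0\asymp\kappa^{d/2}$. On the torus $\Phi=\Omega\circ\Gamma$. On the sphere the Jacobian adds $d\kappa^{-1}\log(1+|z|^2/4)$.

The Hessian of $\Phi$ has eigenvalues in $[c,C]$ on a fixed ball about $0$, and $\Phi\ge c$ outside that ball. So for $t$ up to a small constant $t_0$, the set $K_t=\{\Phi\le t\}$ is symmetric and convex, with inradius and circumradius $\asymp\sqrt t$. Write

$$p_0e^{-\kappa\Phi}=\int_0^{t_0}p_0\kappa e^{-\kappa t}\,1_{K_t}\,dt+p_0e^{-\kappa\max(\Phi,t_0)}.$$

As a density on $M$, the last term is symmetric and has Lipschitz constant at most $C\kappa^{1+d/2}e^{-c\kappa}\le C$. This proves (U). Finally,

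$$h(r)\asymp r^2+\int_0^{\kappa t_0}\min(1,\kappa r^2/v)\,v^{d/2}e^{-v}\,dv\asymp\min(1,\kappa r^2).\qquad∎$$

For these laws we always use this representation. The lemma covers Fisher laws with $\kappa\ge1$, and Kent laws with $\kappa\ge1$ and $2|\beta|/\kappa$ bounded by a constant less than $1$. It also covers von Mises sine models for which $\begin{pmatrix}\kappa_1&-\kappa_3\\-\kappa_3&\kappa_2\end{pmatrix}$ has smallest eigenvalue at least $1$ and bounded condition number. Condition (M) is a separate requirement.

For a sample size $n\ge3$, define

$$\ell(r)=1+\log_+\min(n,1/r),\qquad \Pi(r)=\begin{cases}\ell(r),&d=2,\\1,&d\ge3,\end{cases}\qquad \Lambda(r)=\log\{1+\log_+(1/r)\}.$$

**Lemma 3.** *Let (U) hold at $\mu$. If $u,v\in M$, $r=|v-\mu|>0$ and $|u-\mu|\le\varepsilon_1r/2$, then*

$$E\,\psi(X;u,v)\ge c\,h(r)-Cr^2,\qquad E\,\psi(X;u,v)^2\le C\,\Pi(r)\{h(r)+1/n\}.$$

*Proof.* The first bound is trivial for $r>1/2$, since $|\psi|\le1$ and $h(r)\le1+r^2$. For $r\le1/2$, write $u=\Gamma(a)$ and $v=\Gamma(b)$, where $r\le|b|\le2r$ and $|a|\le\varepsilon_1|b|$.

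For $|z|\le1$ let $\psi_0=\psi(z;a,b)$. On the sphere, (2.1) gives $\psi(\Gamma(z);u,v)=\psi_0+O(r^2)$. On the torus, (2.2) shifts the argument of $\tanh$ by

$$\zeta=\langle\nabla\chi(z),a-b\rangle+O(r^2),$$

so $\psi(\Gamma(z);u,v)=\psi_0+(1-\psi_0^2)\zeta+O(r^2)$. By (2.3), $\psi_0^2|\nabla\chi(z)|\le Cr$. Consequently

$$\psi(\Gamma(z);u,v)=\psi_0+\langle\nabla\chi(z),a-b\rangle+O(r^2),$$

and the middle term is odd in $z$. On either manifold, Lemma 1 now gives

$$\int\psi\,dU_K\ge c\min(1,r^2/\sigma_K^2)-Cr^2.$$

To treat the background, let $w$ be the geodesic midpoint of $u$ and $v$. Then $s_w$ exchanges $u$ and $v$, so $\psi\circ s_w=-\psi$. Since $|w-\mu|\le Cr$,

$$2\Big|\int\psi\varphi\,d\mathrm{vol}\Big|=\Big|\int\psi\,(\varphi\circ s_\mu-\varphi\circ s_w)\,d\mathrm{vol}\Big|\le Cr\int|\psi|\,d\mathrm{vol}\le Cr^2.$$

The last step uses (2.3) and $d\ge2$. Integrating over $Q$ proves the first bound.

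For the second, put $y=\min(1,r^2/\sigma^2)$ with $\sigma=\sigma_K$. By (2.3),

$$\int\psi^2dU_K\le C\sigma^{-d}\int_0^\sigma\min(1,r^2/t^2)\,t^{d-1}dt\le\begin{cases}Cy\log(e/y),&d=2,\\Cy,&d\ge3.\end{cases}$$

The function $\varphi$ is bounded by a constant, so its contribution obeys the same estimate with $\sigma=1$. It remains to check that $y\log(e/y)\le2\ell(r)(y+1/n)$. For $r\ge1/n$, use $y\ge\min(1,r^2)$. For $r<1/n$, treat $y\ge1/n$ and $y<1/n$ separately, using that $y\log(e/y)$ increases on $(0,1]$. ∎

## 4 Change in mean direction of toroidal and spherical data

### 4.1 Single changepoint

Let $X_1,\dots,X_n$ be adapted to a filtration $(\mathcal F_i)$, which may include unobserved variables. Let $P_i$ be the conditional law of $X_i$ given $\mathcal F_{i-1}$. We assume that $P_i$ satisfies (M) at $\mu_i$, where

$$\mu_i=\mu\quad(i\le k^*),\qquad \mu_i=\nu\quad(i>k^*),\qquad\delta=|\mu-\nu|>0.$$

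The parameters $\mu,\nu$ and $k^*\in\{1,\dots,n-1\}$ are nonrandom and unknown. We treat two settings together.

- In the *unimodal setting*, $P_i$ also satisfies (U) at $\mu_i$, with $\mathcal F_{i-1}$-measurable information $h_i$. We take $\gamma$ to be the positive constant of Lemma 4.
- In the *shape-free setting*, only (M) is assumed. We take $\gamma=0$ and omit terms multiplied by $\gamma$.

By the *independent case* we mean that all $P_i$ and $h_i$ are nonrandom.

Our loss is

$$L(t)=\sum_{\min(t,k^*)<i\le\max(t,k^*)}h_i(\delta).$$

A weighted distance between changepoints also appears in Tian et al. (2026). For an interval $I$ of indices, put

$$g_i(r)=r^2+\gamma\frac{h_i(r)}{\Pi(r)},\qquad G_I(r)=\sum_{i\in I}g_i(r).$$

Each $g_i$ is nondecreasing, is at most $C$ on $(0,D]$, and satisfies $g_i(2r)\le8g_i(r)$. The signal strength is

$$\mathcal E=\min\{G_{(0,k^*]}(\delta),\,G_{(k^*,n]}(\delta)\}.$$

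**The score.** Following Le Cam (1973) and Birgé (1983), we compare points of nets. Let $r_j=2^{1-j}D$ for $j\ge1$, and let $j(r)$ be the index with $r_j/2<r\le r_j$. Fix a maximal $\varepsilon r_j$-separated subset of $M$, and let $\pi_j$ map each point to a nearest point of that subset.

For $m\ne m'$, set $j=j(|m-m'|)$, $u=\pi_jm$, $v=\pi_jm'$, and

$$S(x;m,m')=\lambda\Big\{|x-v|^2-|x-u|^2+\frac{\gamma}{\Pi(r_j)}\,\psi(x;u,v)\Big\}.$$

Note that $S(x;m,m')=-S(x;m',m)$. The constants $\varepsilon,\lambda,\gamma$ depend only on $d,\rho,A$ and are fixed in Lemma 4.

The evidence against the direction $m$ on an interval $I$ is

$$\Delta_I(m)=\sup_{m'\ne m}\Big[\sum_{i\in I}S(X_i;m',m)-2\log j(|m-m'|)\Big]_+.$$

Let $\Delta^*_I(m)$ be the maximum of $\Delta_{I'}(m)$ over the subintervals $I'$ of $I$ that share an endpoint with $I$.

**The estimator** has two steps.

1. Choose $(\tilde k,\tilde\mu,\tilde\nu)$ to minimize $\max\{\Delta^*_{(0,t]}(m),\Delta^*_{(t,n]}(m')\}$ over $1\le t<n$ and $m,m'\in M$.
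2. Choose $\hat k$ to maximize $\sum_{i\le t}S(X_i;\tilde\mu,\tilde\nu)$ over $1\le t<n$, with the convention $S(x;m,m)=0$.

We will have $|S|\le1$, so only scales $j\le e^n$ contribute to $\Delta_I$. Hence there are only finitely many distinct candidates, and the optimizers exist and can be chosen measurably.

### 4.2 Multiple changepoints

Now let $0=k_0<k_1<\dots<k_{N+1}=n$, with $N\ge0$ unknown. Suppose that $\mu_i=\theta_p$ on the segment $I_p=(k_p,k_{p+1}]$, and that $\delta_p=|\theta_p-\theta_{p-1}|>0$ for $1\le p\le N$.

We use the constrained fitting principle of Frick, Munk and Sieling (2014). Call an $M$-valued step function *admissible* if $\Delta_I(m)\le3\log n$ whenever it equals $m$ throughout an interval $I$. Any function that jumps at every step is admissible.

Let $\hat N$ be the least number of jumps of an admissible function. Among admissible functions with $\hat N$ jumps, let $a_p$ and $b_p$ be the earliest and latest positions of the $p$th jump. Choose one of these functions, with values $\tilde\theta_0,\dots,\tilde\theta_{\hat N}$, and put

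$$\hat k_p\in\arg\max_{a_p\le t\le b_p}\sum_{i\le t}S(X_i;\tilde\theta_{p-1},\tilde\theta_p).$$

## 5 Theoretical guarantees

The results of this section hold in both settings.

**Lemma 4.** *The constants $\varepsilon\le1/6$, $\lambda$ and, in the unimodal setting, $\gamma>0$ can be chosen so that $|S|\le1$ and the following holds for a constant $c_0>0$. If $m\ne m'$, $|m-\mu_i|\le\varepsilon|m-m'|$ and $j=j(|m-m'|)$, then*

$$E\big[e^{-S(X_i;m,m')}\mid\mathcal F_{i-1}\big]\le\exp\{1/n-c_0\,g_i(r_j)\}.$$

*Proof.* Let $s=|m-m'|$, $u=\pi_jm$, $v=\pi_jm'$ and $r=|v-\mu_i|$. Rounding moves a point by at most $2\varepsilon s$. Hence $s/2\le r\le2s$ and $|u-\mu_i|\le3\varepsilon s\le6\varepsilon r$. In particular $r\asymp r_j$.

Write $W=S/\lambda$, and let $E_i$ denote expectation under $P_i$. For small $\varepsilon$, (3.1) and Lemma 3 give

$$E_iW\ge(\rho-36\varepsilon^2-C\gamma)r^2+c\gamma\,h_i(r)/\Pi(r_j).$$

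Choose $\varepsilon$ and $\gamma\le1$ so that the first coefficient is at least $\rho/2$. Then $E_iW\ge c\,g_i(r_j)$.

Since $|x-v|^2-|x-u|^2=2\langle x,u-v\rangle=O(r)$, we have $|W|\le C$, and Lemma 3 gives $E_iW^2\le C\{g_i(r_j)+1/n\}$. Now apply $e^{-y}\le1-y+y^2$, valid for $|y|\le1$, with $\lambda$ small. ∎

We will use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $y$ with probability at most $1/y$.

**Lemma 5.** *There is a constant $C_1$ with the following property. Let $\xi\ge1$. Outside an event of probability at most $Cne^{-\xi}$, every interval $I$ contained in a true segment, with mean direction $\theta$, satisfies $\Delta_I(\theta)\le\xi$ and*

$$\Delta_I(m)\le\xi\ \text{ and }\ G_I(r)>C_1\{\xi+\Lambda(r)\}\quad\Longrightarrow\quad|m-\theta|<\varepsilon r/2\tag{5.1}$$

*for all $m\in M$ and $0<r\le D$.*

*In the independent case with one changepoint, these conclusions hold for all intervals sharing an endpoint with their segment, outside an event of probability at most $Ce^{-\xi}$.*

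*Proof.* Fix a segment and a scale $j$. When $j(|m-\theta|)=j$, the function $S(\cdot\,;\theta,m)$ is determined by the net point $\pi_jm$, which lies within $2r_j$ of $\theta$. By comparing volumes, there are at most $C$ such functions.

For each of them and each starting time $a$, Lemma 4 shows that

$$\exp\sum_{a<i\le t}\{-S(X_i;\theta,m)+c_0g_i(r_j)-1/n\}$$

is a supermartingale in $t$ up to the end of the segment. It reaches $j^2e^{\xi-1}$ with probability at most $j^{-2}e^{1-\xi}$. Sum over the functions, the scales and the $n$ starting times. Outside an event of probability $Cne^{-\xi}$, for all $I$ and all $m\ne\theta$,

$$\sum_{i\in I}S(X_i;\theta,m)\ge c_0G_I(s)-2\log j(s)-\xi,\qquad s=|m-\theta|.\tag{5.2}$$

In the independent case the same argument applies in reversed time. Reading each of the two segments from each end then replaces the factor $n$ by $4$.

By antisymmetry, (5.2) gives $\Delta_I(\theta)\le\xi$. If $s\ge\varepsilon r/2$, take $m'=\theta$ in the definition of $\Delta_I(m)$. Then (5.2) gives

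$$\Delta_I(m)\ge c_0G_I(s)-4\log j(s)-\xi\ge c\,G_I(r)-4\Lambda(r)-C-\xi,$$

which proves (5.1). ∎

**Theorem 1 (Localization of the changepoint).** *Let $x\ge1$.*

*(i) With probability at least $1-e^{-x}$, the inequality $\mathcal E\ge C\{x+\log n+\Lambda(\delta)\}$ implies*

$$\delta^2|\hat k-k^*|+\gamma\,\frac{L(\hat k)}{\Pi(\delta)}\le C\big\{x+\ell(\delta)\,1_{\{\hat k<k^*\}}\big\}.\tag{5.3}$$

*(ii) In the independent case, suppose that $\mathcal E\ge C\{x+\Lambda(\delta)\}$. Then, with probability at least $1-e^{-x}$,*

$$\delta^2|\hat k-k^*|+\gamma\,\frac{L(\hat k)}{\Pi(\delta)}\le Cx.\tag{5.4}$$

*Proof.* **Step 1: the pilot directions.** Take $\xi=x+\log n+C$ in (i) and $\xi=x+C$ in (ii), so that the event of Lemma 5 fails with probability at most $e^{-x}/2$. Work on that event, and put $\tau=C_1\{\xi+\Lambda(\delta)\}$. The signal condition, with a large enough constant, gives $\mathcal E>2\tau$.

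The criterion in the first step of the estimator is at most $\xi$ at $(k^*,\mu,\nu)$, and hence also at $(\tilde k,\tilde\mu,\tilde\nu)$. Suppose that $\tilde k\ge k^*$; the other case is symmetric. Each nonempty interval among $(0,k^*]$, $(k^*,\tilde k]$ and $(\tilde k,n]$ shares an endpoint with both its true and its fitted segment. So we may apply (5.1), with $r=\delta$, to each of them.

The first interval gives $|\tilde\mu-\mu|<\varepsilon\delta/2$. Therefore $|\tilde\mu-\nu|\ge\varepsilon\delta/2$, and the second gives $G_{(k^*,\tilde k]}(\delta)\le\tau$. It follows that $G_{(\tilde k,n]}(\delta)>\tau$, and the third gives $|\tilde\nu-\nu|<\varepsilon\delta/2$.

**Step 2: the final estimate.** Consider all pairs with $|m-\mu|<\varepsilon\delta/2$ and $|m'-\nu|<\varepsilon\delta/2$. They satisfy $\delta/2\le|m-m'|\le2\delta$, so they produce a nonrandom family of at most $C$ functions $S(\cdot\,;m,m')$. Fix one, and put $Y_t=\sum_{i\le t}S(X_i;m,m')$.

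Lemma 4 applies to $(m,m')$ before the change and to $(m',m)$ after it. In both cases $c_0g_i(r_j)\ge2c_1g_i(\delta)$, where $c_1=c_0/16$. Let $y>0$. By Ville's inequality, outside an event of probability $e^{-y}$,

$$Y_t-Y_{k^*}+2c_1G_{(k^*,t]}(\delta)\le y+1\quad\text{for all }t>k^*.$$

In the independent case, reversing time gives the corresponding bound for $t<k^*$.

In general time cannot be reversed. Instead, Lemma 4 and $g_i(\delta)\ge\delta^2$ give

$$E\sum_{t<k^*}\exp\{Y_t-Y_{k^*}+c_1G_{(t,k^*]}(\delta)\}\le\sum_{t<k^*}e^{1-c_1\delta^2(k^*-t)}\le C\min(n,\delta^{-2})\le Ce^{2\ell(\delta)}.$$

By Markov's inequality, outside an event of probability $e^{-y}$,

$$Y_t-Y_{k^*}+c_1G_{(t,k^*]}(\delta)\le y+2\ell(\delta)+C\quad\text{for all }t<k^*.$$

With $y=x+C$, these bounds hold for the whole family outside an event of probability $e^{-x}/2$. By Step 1 the family contains $S(\cdot\,;\tilde\mu,\tilde\nu)$, for which $Y_{\hat k}\ge Y_{k^*}$. The sum of the $g_i(\delta)$ between $\hat k$ and $k^*$ is the left side of (5.3) and (5.4), so both claims follow. ∎

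**Corollary 1.** *Assume only (M), keep $\rho$ and $\mu\ne\nu$ fixed, and use $\gamma=0$. Then $\hat k-k^*=O_P(1)$ whenever $\min(k^*,n-k^*)/\log n\to\infty$. In the independent case, $\min(k^*,n-k^*)\to\infty$ suffices.*

*Proof.* Here $\mathcal E=\delta^2\min(k^*,n-k^*)$, while $\ell(\delta)$ and $\Lambda(\delta)$ are bounded. Apply Theorem 1. ∎

This covers every pair of laws with distinct, well-defined mean directions in the model of Biswas et al. For i.i.d. segments, the order $O_P(1)$ itself is classical (Dümbgen, 1991).

**Theorem 2 (Multiple changepoints).** *Let $\mathcal A$ be the event that, for all $1\le p\le N$,*

$$\min\{G_{I_{p-1}}(\delta_p),G_{I_p}(\delta_p)\}\ge C\{\log n+\Lambda(\delta_p)\}.$$

*Outside an event of probability $C/n^2$, we have $\hat N\le N$, and $\mathcal A$ implies that $\hat N=N$ and $a_p\le k_p\le b_p$ for all $p$.*

*For each $p$ and $x\ge1$, outside a further event of probability $e^{-x}$, $\mathcal A$ implies (5.3) with $(\hat k_p,k_p,\delta_p)$ in place of $(\hat k,k^*,\delta)$. In the independent case it implies (5.4).*

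*Proof.* Work on the event of Lemma 5 with $\xi=3\log n$. The true step function is admissible, so $\hat N\le N$.

Assume $\mathcal A$ and $N\ge1$. For a segment $I_p$, let $r$ be the smallest adjacent jump. Since $g_i(r)\le C$, we can split $I_p$ into three consecutive blocks, each with $G(r)>C_1\{\xi+\Lambda(r)\}$. By (5.1), an admissible function that is constant on one of these blocks has its value there within $\varepsilon r/2$ of $\theta_p$.

An admissible function therefore cannot be constant on the union of the last block of $I_{p-1}$ and the first block of $I_p$. These $N$ unions are disjoint. Hence $\hat N=N$, and every admissible function with $N$ jumps has exactly one jump in each union.

It follows that $k_{p-1}<a_p\le k_p\le b_p<k_{p+1}$. The middle blocks show that $\tilde\theta_{p-1}$ and $\tilde\theta_p$ lie within $\varepsilon\delta_p/2$ of $\theta_{p-1}$ and $\theta_p$. Step 2 of the preceding proof, applied on $I_{p-1}\cup I_p$, completes the argument. ∎

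## 6 Optimality

We now work in the unimodal setting with the densities

$$f_{\kappa,\mu}(x)\propto\exp(-\kappa|x-\mu|^2/2),\qquad\kappa\ge1.$$

These are Fisher laws on the sphere and products of von Mises laws on the torus. They satisfy (M) and (U) with parameters depending only on $d$, and their normalizing factors are $\asymp\kappa^{d/2}$. By (3.1), their Kullback–Leibler divergences satisfy

$$\mathrm{KL}(f_{\kappa,\mu},f_{\kappa,\nu})\le\kappa\delta^2/2.\tag{6.1}$$

The next lemma shows that, in dimension two, mixing over $\kappa$ hides a logarithmic factor of information.

**Lemma 6.** *Let $J\ge2$ be an integer and $\kappa_0\ge1$. Put $\omega=J$ if $d=2$ and $\omega=1$ if $d\ge3$. There is a law $w$ on $[\kappa_0,4^J\kappa_0]$ with the following property. Write $\bar f_\mu=\int f_{\kappa,\mu}\,w(d\kappa)$. Whenever $\eta=\sqrt{\kappa_0}\,\delta\in[2^{-J},2^{-J/2}]$,*

$$\mathrm{KL}(\bar f_\nu,\bar f_\mu)\le C\eta^2\omega,\qquad\int\min(1,\kappa\delta^2)\,w(d\kappa)\ge c\,\eta^2\omega^2.$$

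*Proof.* For $d\ge3$, take the point mass at $\kappa_0$ and use (6.1).

For $d=2$, give $4^j\kappa_0$ a mass proportional to $(1+j)4^{-j}$, for $0\le j\le J$. The terms with $j\le J/2$ give the second bound.

Put $y=\sqrt{\kappa_0}\,|x-\mu|$, $y_*=\max(y,2^{-J})$ and $a(y)=1+\log_+(1/y_*)$. Splitting the sums at $2^jy=1$ gives

$$\bar f_\mu(x)\ge c\kappa_0\sum_{j\le J}(1+j)e^{-4^jy^2/2}\ge c\kappa_0\,a(y)^2e^{-y^2/2},$$

$$|\nabla\bar f_\mu(x)|\le C\kappa_0^{3/2}\sum_{j\le J}(1+j)4^jy\,e^{-4^jy^2/2}\le C\kappa_0^{3/2}a(y)(y+1/y_*)e^{-y^2/2}.$$

Take a path $R_t$, $0\le t\le1$, of rotations or translations, with $R_0$ the identity and $R_1\nu=\mu$, that moves every point at speed at most $C\delta$. Then $\bar f_\nu=\bar f_\mu\circ R_1$.

Along this path $y$ changes by at most $C\eta$, so $e^{-y^2/2}$ changes by a factor of at most $Ce^{Cy}$. The function $a(y)$ changes by a bounded factor: it is $\asymp J$ when $y=O(\eta)$, and otherwise $y$ changes by a factor of at most two. Bounding KL by the $\chi^2$ divergence and applying the Cauchy–Schwarz inequality, we obtain

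$$\mathrm{KL}(\bar f_\nu,\bar f_\mu)\le C\delta^2\int_0^1\!\!\int_M\frac{|\nabla\bar f_\mu(x)|^2}{\bar f_\mu(R_t^{-1}x)}\,d\mathrm{vol}\,dt\le C\eta^2\int_0^\infty\frac{e^{-y^2/4}}{y_*^2}\,y\,dy\le C\eta^2J.\qquad∎$$

We use four standard inequalities; see Tsybakov (2009, Chapter 2) for the first three.

- *Pinsker:* $|P(B)-P'(B)|^2\le\mathrm{KL}(P,P')/2$.
- *Bretagnolle–Huber:* $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$.
- *Fano:* for $m\ge2$ disjoint events $B_p$ and any law $P'$, $\min_pP_p(B_p)\le\{\max_p\mathrm{KL}(P_p,P')+\log2\}/\log m$.
- *Chernoff:* a sum of independent $[0,1]$-valued variables with mean $m$ is below $m/2$ with probability at most $e^{-m/8}$.

**Theorem 3 (Lower bounds).** *Let $\hat k$ be any estimator, and consider models with $P_i=f_{\kappa_i,\mu_i}$ and $\kappa_i\ge1$. In (a) and (b), fix $\mu,\nu$ with $\min(n,1/\delta)\ge C$; the estimator may use them.*

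*(a) For each $1\le x\le\sqrt n$, there are $k^*$ and nonrandom $\kappa_i$ such that*

$$P\{L(\hat k)\ge c\,\Pi(\delta)\,x\}\ge e^{-x}/8.$$

*(b) There are $k^*$, a filtration and $\mathcal F_{i-1}$-measurable $\kappa_i$ such that*

$$P\{L(\hat k)\ge c\,\Pi(\delta)\,\ell(\delta)\}\ge1/5.$$

*In both parts $\mathcal E\ge cn/\log n$ surely, so the signal conditions of Theorem 1 hold whenever $\Lambda(\delta)\le\sqrt n$.*

*(c) For $n\ge C$, there is an independent model with $\Lambda(\delta)\asymp\log\log n$ and $\mathcal E\ge c\Lambda(\delta)$ such that*

$$P\{L(\hat k)\ge c\,\Pi(\delta)\Lambda(\delta)\}\ge1/2.$$

*Proof.* Throughout, $o(1)$ refers to $J\to\infty$, and $J$ is large by hypothesis. For (a) and (b), put

$$J=\lfloor\tfrac14\log_2\min(n,1/\delta)\rfloor,\qquad\eta=2^{-J},\qquad\kappa_0=\eta^2/\delta^2\ge1.$$

Then $J\asymp\ell(\delta)$ and $\omega\asymp\Pi(\delta)$.

Given $x\ge1$, a *block* consists of $2b$ consecutive times, where $b=\lfloor c_2x4^J/\omega\rfloor$. Let $F_\mu=\bar f_\mu^{\otimes2b}$ and $F_\nu=\bar f_\nu^{\otimes2b}$. By Lemma 6, a small constant $c_2$ ensures $\mathrm{KL}(F_\nu,F_\mu)\le x$.

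Suppose that the concentrations in a half block are drawn independently from $w$. By Lemmas 2 and 6 and Chernoff's inequality, that half block satisfies

$$\sum h_i(\delta)\ge c\,x\,\omega\tag{6.2}$$

except with probability $e^{-cxJ}$ when $d=2$. For $d\ge3$, (6.2) holds surely.

Both constructions use a window inside the middle third of the sample, with $\kappa_i=\delta^{-2}$ outside it. This gives $\mathcal E\ge cn/\log n$.

**(a)** Let the window be one block, which fits because $x4^J\le n$ and $c_2$ is small. Draw its concentrations from $w$, and place $k^*$ at one of its two ends.

Compare $\hat k$ with the midpoint and apply the Bretagnolle–Huber inequality. For one of the two choices of $k^*$, the half block adjacent to $k^*$ is entirely misassigned with probability at least $e^{-x}/4$. Condition (6.2) fails for that half with probability at most $e^{-x}/8$. So the claim holds on average over the concentrations, and hence for some fixed sequence.

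**(b)** Take $x=J/8$, and let the window consist of $2^J$ blocks with midpoints $t_1,t_2,\dots$. Its length is at most $J8^J=o(\min(n,1/\delta))$. Let $Z=dF_\nu/dF_\mu$. We compare the following models.

- Under $\mathbb P_p$, for $1\le p\le2^J$, the change occurs just before block $p$. The concentrations are drawn independently from $w$ in blocks $1,\dots,p$ and equal $1$ in the later blocks.
- Under $\mathbb P_0$, the change occurs at the end of the window. The concentrations are drawn independently from $w$ up to the end of a random block $T$ and equal $1$ in the later blocks. After each block, if we have not yet stopped, we stop with probability $\min(1,2^{-J}Z)$, where $Z$ is evaluated at that block's observations. We set $T=\infty$ if we never stop.

Including the auxiliary draws in the filtration makes each $\kappa_i$ measurable with respect to $\mathcal F_{i-1}$.

Under $F_\nu$ we have $E(\log Z)_-\le E(1/Z)=1$, so $E(\log Z)_+\le J/8+1$. Markov's inequality gives $F_\nu(Z\le2^J)\ge3/4$. The probability of stopping at a block, given that it is reached, is therefore

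$$\int\min(dF_\mu,2^{-J}dF_\nu)\ge\tfrac34\,2^{-J}.$$

Hence $\mathbb P_0(T<\infty)\ge1-e^{-3/4}>0.52$.

Define $\mathbb P_0'$ like $\mathbb P_0$, but with mean direction $\nu$ in the blocks after $T$. Those blocks have concentration $1$. So (6.1) gives $\mathrm{KL}(\mathbb P_0,\mathbb P_0')\le J8^J\delta^2=o(1)$.

Under $\mathbb P_0'$, the joint density of the observations on $\{T=p\}$ factorizes. Each block before $p$ contributes at most $dF_\mu$, and block $p$ contributes at most $2^{-J}dF_\nu$. All other factors agree with those under $\mathbb P_p$. Thus, for every event $B$ determined by the observations,

$$\mathbb P_0'(B,\,T=p)\le2^{-J}\,\mathbb P_p(B).\tag{6.3}$$

Apply (6.3) to $B=\{\hat k\ge t_p\}$, sum over $p$, and use Pinsker's inequality:

$$\mathbb P_0(T<\infty,\ \hat k<t_T)+2^{-J}\sum_{p=1}^{2^J}\mathbb P_p(\hat k\ge t_p)\ge0.52-o(1).$$

In the first event, the second half of block $T$ is misassigned. In the $p$th event of the sum, the first half of block $p$ is misassigned. So under one of the models, with probability at least $1/4$, a half block with concentrations drawn from $w$ is entirely misassigned.

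We may make the draws from $w$ for all blocks in advance. Condition (6.2) fails for some half block with probability at most $2^{J+1}e^{-cJ^2}=o(1)$. Hence $L(\hat k)\ge cJ\omega$ with probability at least $1/5$.

**(c)** Let $J=\lfloor\frac14\log_2n\rfloor$ and $\kappa_0=1$, and draw all concentrations independently from $w$. Fix the post-change direction $\nu$. For each integer $p\in[J/4,J/2]$, consider a jump $\delta_p=4^{-p}$ at time

$$k_p=2\lfloor c_3\log J/(\delta_p^2\omega)\rfloor.$$

There are at least $J/5$ such models, and the intervals $(k_p/2,2k_p)\subset(0,n)$ are disjoint. For small $c_3$, Lemma 6 bounds the divergence of each model from $\bar f_\nu^{\otimes n}$ by $\frac14\log J$. By Fano's inequality, in one of these models $\hat k\notin(k_p/2,2k_p)$ with probability at least $2/3$.

As in (6.2), both $(k_p/2,k_p]$ and $(k_p,2k_p]$ have $\sum h_i(\delta_p)\ge c\,\omega\log J$ with probability $1-o(1)$. Hence some fixed sequence of concentrations has this property and has failure probability at least $1/2$. Since $\Pi(\delta_p)\asymp\omega$ and $\Lambda(\delta_p)\asymp\log J$, the claim follows. ∎

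Parts (a) and (b), together with Theorem 1, establish the table in the Introduction. Part (c) shows that the term $\Lambda(\delta)$ in Theorem 1(ii) cannot be replaced by one of smaller order.

**Remark.** The event $B$ in (6.3) may depend on $p$, so $T$ may be disclosed to the estimator. Taking $w$ to be the point mass at $\kappa_0$ and $\omega=1$ then gives $L(\hat k)\ge c\,\ell(\delta)$ with probability at least $1/5$, in every dimension, even when all concentrations are observed.

## 7 Conclusion

A change in mean direction on the torus or the sphere can be located without knowing or modelling the concentration. In dimension two, unknown concentrations cost one logarithmic factor and their dependence on the past costs another. The two factors multiply, and the product cannot be improved. In higher dimensions only the second factor remains.

The optimality proved here is minimax, so particular concentration sequences may allow smaller errors. Dependence may enter through concentration and shape, but the conditional mean direction must be piecewise constant. The tuning constants depend on $d$, $\rho$ and $A$, and we have not optimized them or the cost of computing the pilot estimate.
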